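# Distribution-Free Exponential Bounds for Estimating the Error of Voting Rules Selected from the Data

Claude

*Autonomous unpublished manuscript*

*Abstract*—**An error estimate is constructed for rules that decide by testing sums over the sample. These include kernel rules with arbitrary real kernels and $k$-nearest neighbor rules. For a fixed number of classes and of sums, the probability that the estimate misses the conditional probability of error by $\epsilon$ is exponentially small in the sample size $n$. The exponent does not depend on the distribution, the dimension, the kernel, or $k$. Such a rule can therefore be selected in any manner from $e^{o(n)}$ candidates, trained, and evaluated on a single sample. For kernel rules, a bound free of the number of classes is also obtained. The estimate is randomized and may take exponential time to compute.**

## I. Introduction

Let $(X,\theta),(X_1,\theta_1),\dots,(X_n,\theta_n)$ be independent pairs with a common unknown distribution. The observation $X$ lies in an arbitrary measurable space, and its class $\theta$ lies in $\{1,\dots,M\}$, $M\ge 2$. A rule $g$ guesses $\theta$ from $X$ and the sample $D_n=((X_j,\theta_j))_{j\le n}$. We want to estimate

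$$L_n(g)=P\{g(X,D_n)\ne\theta\mid D_n\}$$

without further data.

Devroye and Wagner [1] showed that resubstitution does this for linear, condensed nearest neighbor, and histogram rules, however their parameters are chosen from $D_n$. Because their bounds are exponential in $n$, they also survive a choice among many procedures. All these rules replace the sample by a short summary. As noted in [1], comparison by resubstitution breaks down once the nearest neighbor rule is a candidate. Can some other estimate give the same freedom of choice to rules that keep the whole sample?

We show that one can. A single construction applies to

1) fixed classifiers, and hence, through selection, the three types of rules in [1];
2) kernel rules, with no assumption on the kernel;
3) $k$-nearest neighbor rules, for any $k$ and any dissimilarity.

The classical results for 2) and 3) concern a rule specified in advance. Rogers and Wagner [2] bounded the mean square error of the deleted estimate for local rules. The exponential bounds for nearest neighbor rules in [3]–[5] deteriorate with $k$, and some also with the dimension. Bax, Weng, and Tian [5] ask for bounds that cover the selection of a metric. For certain kernel rules the deleted estimate has mean square error $O(n^{-1/2})$, and this order can be attained [6].

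Selection has been combined with direct use of the sample under stability assumptions by Foster *et al.* [7], and for classifiers that memorize exceptions by Feldman *et al.* [8]. We assume no stability, smoothness, or margin condition. Some restriction on the rule is needed, since there are rules whose error cannot be estimated at all [8], [9].

## II. Results

Let $D_n^c$ be the sample with the observations of class $c$ erased and all labels kept. For a vector, $\operatorname{sgn}$ denotes the vector of its signs, with entries in $\{-1,0,1\}$. We call $g$ a *voting rule of order $q$* if, for each class $c$,

$$I_{\{g(x,D_n)=c\}}=\psi\Big(x,\ \operatorname{sgn}\Big(a(x)+\sum_{j:\,\theta_j=c}K(x,X_j)\Big)\Big). \tag{1}$$

Here $a$ and $K$ take values in $\mathbb R^q$, and $\psi$ takes values in $\{0,1\}$. All three functions may depend on $c$ and $D_n^c$ in any measurable way. Each rule is supplied with one representation (1).

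A fixed classifier has order one, with $a=K=0$. So does a *kernel rule*, which chooses the smallest $c$ that maximizes

$$f_c(x)+\sum_{j:\,\theta_j=c}K_c(x,X_j) \tag{2}$$

for given real functions $f_c,K_c$. The kernels need not be bounded, symmetric, or positive. Examples are window rules, potential function rules, plurality votes on a fixed partition, and softmax attention over the sample.

The $k$-nearest neighbor rule also has order one when ties in distance and in votes go to the smaller label. This is checked in Section IV. When $M=2$, any fixed function of the decisions of $q$ rules of order one has order $q$.

Let $\mathcal P$ be a collection of voting rules of order $q$. Given a set of $N$ labeled points, identify two rules if their functions $\psi,a,K$ agree, for every $c$, whenever the observations in their arguments and the sample come from that set. Let $s(\mathcal P,N)$ be the largest possible number of distinct rules after this identification. Thus $s(\mathcal P,N)\le|\mathcal P|$. For fixed classifiers it is the usual count of labelings of $N$ points.

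The estimate $\hat L_n(g)$ is defined at the end of this section. It uses $D_n$, the representation of $g$, an accuracy $\epsilon$, and random numbers independent of the data.

*Theorem 1:* There is a universal constant $\beta>0$ with the following property. Let $0<\epsilon<1$, and let $\mathcal P$ be a collection of voting rules of order $q$. Let $g^*\in\mathcal P$ be selected in any measurable way from $D_n$ and the random numbers. Then, for every distribution of $(X,\theta)$,

$$P\{|\hat L_n(g^*)-L_n(g^*)|\ge\epsilon\}\le 8n\,s(\mathcal P,n^2)\exp\Big(-\frac{\beta n\epsilon^3}{Mq^3\log^2(2/\epsilon)}\Big). \tag{3}$$

If $\mathcal P$ is countable, we may take $g^*$ to be the first rule whose estimate misses by $\epsilon$ or more, when there is one. So (3) holds for all its rules simultaneously. In particular, minimizing $\hat L_n$ over a finite collection finds a rule within $2\epsilon$ of the best, except with the probability in (3). The comparison is between the rules as trained on all of $D_n$.

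The dependence on $M$ can be removed for kernel rules.

*Theorem 2:* There is a universal constant $\beta'>0$ such that, for each $0<\epsilon<1$, an estimate $\tilde L_n$ satisfies

$$P\Big\{\max_{g\in\mathcal P}|\tilde L_n(g)-L_n(g)|\ge\epsilon\Big\}\le 9n^2|\mathcal P|\exp\Big(-\frac{\beta' n\epsilon^4}{\log^2(2/\epsilon)}\Big) \tag{4}$$

for every finite $M$, every finite collection $\mathcal P$ of kernel rules (2), and every distribution.

The customary estimates have no such bounds. Call an estimate a *subsample estimate* if it is an average of errors made at sample points by the given rule trained on subsets of $D_n$. The resubstitution, deleted, holdout, and cross-validation estimates are of this type.

*Theorem 3:* For $M=2$ and every $n$, there are a distribution and $n+1$ kernel rules with the following properties almost surely. One of the rules, depending on $D_n$, has $L_n=1$ although all its subsample estimates are $0$. The other rules have $L_n=1/2$. Minimizing the resubstitution estimate or the deleted estimate selects the rule with $L_n=1$.

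In particular, for some fixed kernel rule, every subsample estimate misses by $1$ with probability at least $1/(n+1)$.

We now define $\hat L_n$, beginning with a single class. Let $X_1,\dots,X_n$ be independent with distribution $\mu$, and fix $\psi,a,K$. For a vector of integer weights $w$, put

$$F_w(x)=a(x)+\sum_{j=1}^n w(j)K(x,X_j),\qquad \sigma_w=\operatorname{sgn}F_w,\qquad h_w(x)=\psi(x,\sigma_w(x)).$$

The target is $A=\int h_{\mathbf 1}\,d\mu$, where $\mathbf 1$ is the vector of ones. Points of weight zero can serve as test points for $h_w$. We search for weights with many zeros for which $h_w$ is close to $h_{\mathbf 1}$. This closeness has to be verified although $h_{\mathbf 1}$ itself has no test points.

Take a number $\lambda\ge1$ and an integer $R\ge18$ such that

$$n\ge\lambda q^3R^28^R. \tag{5}$$

For $1\le r\le R+1$, set

$$t=\lambda qR^2,\qquad m_r=q^24^{r+1},\qquad b_r=\lfloor n/m_r\rfloor,\qquad \gamma_r=2^{14-r}.$$

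A *trial* draws sets $I_r,J_r\subset\{1,\dots,n\}$ of size $b_r$, $1\le r\le R+1$, all uniformly and independently. Let $\xi_r$ be the indicator vector of $J_r$ minus that of $I_r$. Let $O_r$ consist of the indices that lie in $I_r$ and in none of the other $2R+1$ sets. Define

$$w_r=\mathbf 1+\xi_r+\xi_{r+1}\quad(1\le r\le R),\qquad u=\mathbf 1+\xi_R-\xi_{R+1},\qquad v=\mathbf 1-\xi_R+\xi_{R+1}.$$

The trial makes $R+1$ *comparisons*:

- $w_{r-1}$ with $w_r$ on $O_r$, for $2\le r\le R$;
- $w_R$ with $u$ on $O_R$;
- $w_R$ with $v$ on $O_{R+1}$.

In each comparison both weight vectors vanish on the set used. A comparison of $w$ with $w'$ on $O_r$ *passes* if $\sigma_w(X_j)\ne\sigma_{w'}(X_j)$ for at most $\gamma_r|O_r|$ indices $j\in O_r$. The trial is *accepted* if all its comparisons pass and $|O_r|\ge b_r/2$ for all $r$.

Run at most $\lceil e^{12t}\rceil$ independent trials. From the first accepted trial compute

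$$\hat A=\sum_{r=1}^R\frac1{|O_r|}\sum_{j\in O_r}\big(h_{w_r}(X_j)-h_{w_{r-1}}(X_j)\big), \tag{6}$$

where $h_{w_0}$ means $0$. If no trial is accepted, put $\hat A=0$.

For the full problem, let $n_c$ be the number of sample points in class $c$, and put

$$R_0=\lceil\log_2(1/\epsilon)\rceil+20,\qquad \lambda=\frac{n}{Mq^3R_0^28^{R_0}}. \tag{7}$$

For $n_c\ge1$, let $R_c$ be the largest integer such that $R_c\le R_0$ and $8^{R_c}\le8^{R_0}Mn_c/n$. If $\lambda\ge1$ and $R_c\ge18$, then (5) holds with $n_c,R_c$ in place of $n,R$. In that case compute $\hat A_c$ by (6) from the observations of class $c$ and the functions in (1). In all other cases put $\hat A_c=0$. Finally, $\hat L_n(g)$ is

$$1-\sum_c\frac{n_c}{n}\hat A_c$$

truncated to $[0,1]$. The same random sets are used for every rule.

## III. Discussion

Put $\rho=Mq^3\log(2n\,s(\mathcal P,n^2))/n$, and suppose $\rho\le1$. Take $\epsilon$ to be a large constant multiple of $(\rho\log^2(e/\rho))^{1/3}$. If $\epsilon<1$, the right side of (3) is at most $1/n$. Otherwise any estimate in $[0,1]$ is within $\epsilon$. Thus, for a universal constant $C$,

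$$E\{(\hat L_n(g^*)-L_n(g^*))^2\}\le C\big(\rho\log^2(e/\rho)\big)^{2/3}. \tag{8}$$

For a single kernel rule and fixed $M$, this is $O(n^{-2/3}\log^2n)$, which is below the order $n^{-1/2}$ of the deleted estimate in [6].

The main use of (8) is for large collections. Suppose the kernels and offsets in (2) are described by $B$ bits fitted to the sample, for instance the stored weights of a network. Then $s(\mathcal P,n^2)\le2^B$. For fixed $M$, the error can therefore be estimated consistently whenever $B=o(n)$, whatever the fitting method. By Theorem 2 this remains true when $M$ grows at any rate. Real parameters of a kernel must in general be quantized for this argument.

No quantization is needed for the $k$-nearest neighbor rule on $\mathbb R^d$ with dissimilarity $(x-x')^TS(x-x')$, where $S$ is symmetric. On $N$ points, its representation is determined by $k$ and the signs of at most $N^3$ linear functions of $S$. Counting the faces of a hyperplane arrangement gives

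$$s(\mathcal P,N)\le n(2N^3+1)^{d(d+1)/2}.$$

So $k$ and $S$ may both be chosen from $D_n$ in any manner, and the root mean square error of the estimate is $O((Md^2\log^3n/n)^{1/3})$. Linear and condensed nearest neighbor rules can be placed in the same collection, since $s$ is subadditive under unions. One estimate then compares the kinds of procedures discussed in [1].

The condition $\log|\mathcal P|=o(n)$ cannot be weakened. Let $\mathcal P$ consist of the $2^B$ two-class labelings of $B$ points, $2\le B\le n$. For any method of choosing among them, there is a distribution under which its expected error exceeds that of the best labeling by a universal constant times $\sqrt{B/n}$ [10]. Minimizing an estimate is one such method. Hence no estimate has expected maximal deviation over $\mathcal P$ of smaller order than $\sqrt{B/n}$ for all distributions.

The range of collection sizes that permits uniformly consistent estimation is therefore settled for fixed $M$ and $q$, but the best rate is not. We do not know whether $\epsilon^3$ in (3) can be replaced by $\epsilon^2$. The bounds of [1] are better for the rules treated there, as are those of [5] for a fixed metric and small $k$. Our constants are far too large for numerical use, and we have no polynomial bound on the search.

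The search can be viewed as a form of stratification. A vote that is nearly tied can be upset by an ordinary holdout, but not by one that exchanges like points for like. Here each $x$ has its own vote, and no common strata need exist. The proof shows that suitable exchanges are available nevertheless, outside an exponentially unlikely set of samples.

Several ingredients are borrowed. Redrawing a random design until it passes a balance test is rerandomization [11]. Validating a classifier through its disagreement with a holdout classifier is studied in [12]. The sum (6) is a multilevel estimate in the sense of [13].

## IV. Proofs

The key step is Lemma 2. Peres [14] showed that resampling a fraction $1/m$ of the votes changes a weighted majority with probability $O(m^{-1/2})$. That statement averages over samples, whereas selection may seek out an exceptional sample. Lemma 2 holds outside a set of probability $e^{-\lambda}$, at the price of accepting only a fraction $m^{-O(\lambda)}$ of the replacements. Its proof combines Erdős's antichain argument [15] with a density increment of the kind used in additive combinatorics (see, e.g., [16]).

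In Lemmas 2–4, $X_1,\dots,X_n$ are independent with a *finitely supported* distribution $\mu$, and $\psi,a,K$ are fixed. The restriction on $\mu$ is removed in the proof of Theorem 1.

*Lemma 1:* Let $Y_1,\dots,Y_m$ be independent real random variables, and let $(Y_1',\dots,Y_m')$ be an independent copy. For every real $\alpha$,

$$\sum_{l=1}^mP\{|\alpha+Y_1+\dots+Y_m|<5|Y_l-Y_l'|\}\le20\sqrt m.$$

*Proof:* Condition on the unordered pairs $\{Y_l,Y_l'\}$. The $Y_l$ are then independent fair choices from these pairs. Renumber so that the gaps $d_l=|Y_l-Y_l'|$ are nonincreasing. The $l$th event is empty if $d_l=0$.

If $d_l>0$, fix the choices with index above $l$. The sum is now a constant plus $\sum_{i\in I}d_i$, where $I$ is a uniform subset of $\{1,\dots,l\}$. The sets $I$ that put it in a given half-open interval of length $d_l$ form an antichain. By Sperner's theorem their probability is at most $2^{-l}\binom l{\lfloor l/2\rfloor}\le l^{-1/2}$. Ten such intervals cover the event, and $\sum_{l\le m}10\,l^{-1/2}\le20\sqrt m$. ∎

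Fix $\lambda\ge1$ and integers $m\ge16$, $b\ge1$ with $mb\le n$. Write $F=F_{\mathbf 1}$, and use superscripts for coordinates in $\mathbb R^q$. For an index set $I$ of size $b$ and a sequence $Z=(Z_1,\dots,Z_b)$, put

$$W_I(x)=\sum_{j\in I}K(x,X_j),\qquad W_Z(x)=\sum_{j=1}^bK(x,Z_j).$$

Say that $Z$ *matches* $I$ if

$$\mu\{x:\ |F^i(x)|<5|W_I^i(x)-W_Z^i(x)|\text{ for some }i\}\le256q/\sqrt m.$$

Given the sample, call $I$ *replaceable* if a fresh $Z\sim\mu^b$ matches it with probability at least

$$\tau=\tfrac12(2m^2)^{-2\lambda}.$$

*Lemma 2:* Let $H_1,\dots,H_m$ be fixed disjoint index sets of size $b$. The probability that none of them is replaceable is at most $e^{-\lambda}$.

*Proof:* Condition on the observations outside these blocks. The blocks take independent values in the finite set $\Omega=(\operatorname{supp}\mu)^b$. Let $\mathcal B\subset\Omega^m$ be the event that none is replaceable, and suppose that $P(\mathcal B)>e^{-\lambda}$.

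Put $\kappa=1/(m\log(2m^2))$. Among the nonempty boxes $C=C_1\times\dots\times C_m\subset\Omega^m$, choose one that maximizes

$$P(\mathcal B\cap C)/P(C)^{1-\kappa}.$$

Comparison with $\Omega^m$ gives $P(C)^\kappa\ge P(\mathcal B)>e^{-\lambda}$. Thus

$$\sum_l\log\big(1/\mu^b(C_l)\big)\le\lambda m\log(2m^2),$$

and so

$$\mu^b(C_l)\ge(2m^2)^{-2\lambda}=2\tau\quad\text{for at least }m/2\text{ indices }l. \tag{9}$$

Let $\nu=\nu_1\times\dots\times\nu_m$ be $P$ conditioned on $C$, and let $\nu^*$ be $P$ conditioned on $\mathcal B\cap C$. By maximality,

$$\nu^*(C')\le\nu(C')^{1-\kappa}\quad\text{for every box }C'\subset C. \tag{10}$$

We use (10) to carry Lemma 1 from $\nu$ to $\nu^*$. Fix $x$ and a coordinate $i$, and put $Y_l=W^i_{H_l}(x)$. Then $F^i(x)=\alpha+\sum_lY_l$ for a constant $\alpha$. For an index $l$ and a real number $y$, consider the event

$$\mathcal E=\{|F^i(x)|<5|Y_l-y|\}.$$

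It says that $F^i(x)-5(Y_l-y)$ and $F^i(x)+5(Y_l-y)$ have strictly opposite signs. Hence $\mathcal E=(U_1\cap U_2)\cup(U_3\cap U_4)$ for four open half-spaces in the variables $Y_1,\dots,Y_m$.

Cut the range of each of these variables at its $\nu$-quantiles of orders $1/m^2,\dots,(m^2-1)/m^2$, making each quantile a piece by itself. This gives at most $2m^2$ intervals, each of which is a single value or has probability at most $1/m^2$. Their products divide $C$ into at most $(2m^2)^m=e^{1/\kappa}$ boxes, which we call cells.

For a half-space $U$, let $U^+$ be the union of the cells that meet it. We claim that

$$\nu(U^+\setminus U)\le1/m. \tag{11}$$

Work in the product of the finite ranges of the variables. There $U$ is increasing or decreasing in each coordinate. On each line in the first coordinate direction, enlarge $U$ by filling in the intervals that it meets. At most one interval on the line was partly covered, and that interval is not a single value. The probability therefore grows by at most $1/m^2$. The enlarged set is still monotone in each coordinate. Repeating this in all $m$ directions produces $U^+$ and proves (11).

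It follows that $\mathcal E$ is contained in $(U_1^+\cap U_2^+)\cup(U_3^+\cap U_4^+)$, a union of cells of $\nu$-probability at most $\nu(\mathcal E)+4/m$. Sum (10) over these cells and apply Hölder's inequality to get

$$\nu^*(\mathcal E)\le e\,\big(\nu(\mathcal E)+4/m\big)^{1-\kappa}\le e\,m^\kappa\big(\nu(\mathcal E)+4/m\big)\le3\big(\nu(\mathcal E)+4/m\big). \tag{12}$$

The last step uses $m^\kappa\le e^{1/(2m)}$ and $m\ge16$.

Now draw the blocks from $\nu^*$, and independently draw $Z^{(l)}\sim\nu_l$ for each $l$. Average (12) over $y=W^i_{Z^{(l)}}(x)$ and sum over $l$. Under $\nu$ the $Y_l$ are independent, so Lemma 1 bounds the result by $3(20\sqrt m+4)\le64\sqrt m$. Summing over $i$ and integrating over $x$ gives

$$\sum_{l=1}^mE\,\mu\{x:\ |F^i(x)|<5|W^i_{H_l}(x)-W^i_{Z^{(l)}}(x)|\text{ for some }i\}\le64q\sqrt m.$$

For some $l$ satisfying (9), the $l$th term is at most $128q/\sqrt m$. There is then a configuration of the blocks in $\mathcal B\cap C$ for which the expectation over $Z^{(l)}$ alone obeys the same bound. By Markov's inequality, $Z^{(l)}$ matches $H_l$ in this configuration with $\nu_l$-probability at least $1/2$. A draw from $\mu^b$ therefore matches $H_l$ with probability at least $\mu^b(C_l)/2\ge\tau$. So $H_l$ is replaceable, contrary to the definition of $\mathcal B$. ∎

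The fresh points $Z$ are not available to the estimate. The next lemma eliminates them. Call a pair $(I,J)$ of index sets of size $b$ *balanced* if

$$|W_J^i(x)-W_I^i(x)|\le\tfrac25|F^i(x)|\quad\text{for all }i \tag{13}$$

outside a set of $x$ of $\mu$-measure at most $512q/\sqrt m$. The two index sets may overlap.

*Lemma 3:* With probability at least $1-2e^{-\lambda}$, the fraction of ordered pairs $(I,J)$ that are balanced is at least $m^{-12\lambda}$.

*Proof:* Let $\phi$ be the fraction of index sets of size $b$ that are replaceable. Choose $m$ disjoint sets of size $b$ uniformly at random. When $\phi<1/(2m)$, none of them is replaceable with conditional probability at least $1/2$. Lemma 2 therefore gives $P\{\phi<1/(2m)\}\le2e^{-\lambda}$.

Fix a sample with $\phi\ge1/(2m)$, and let $p(Z)$ be the fraction of index sets matched by $Z$. Since $m\ge16$ and $\lambda\ge1$,

$$Ep(Z)\ge\tau/(2m)\ge m^{-6\lambda}.$$

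Choose $Z$ with $p(Z)\ge m^{-6\lambda}$. By the triangle inequality, any two sets matched by this $Z$ form a balanced pair. ∎

*Lemma 4:* If $\lambda\ge1$, $R\ge18$, and (5) holds, then

$$P\{|\hat A-A|>2^{17-R}\}\le ne^{-\lambda}.$$

*Proof:* Regard all $\lceil e^{12t}\rceil$ trials as drawn in advance. Call a trial *large* if $|O_r|\ge b_r/2$ for all $r$. Call it *balanced* if each $(I_r,J_r)$ is balanced, with $m=m_r$ and $b=b_r$. From (5),

$$b_r\ge\frac{t\,8^R}{2\cdot4^{r+1}}\ge2^{13}t.$$

In a large trial we therefore have

$$|O_r|\gamma_r\ge1024\,t\,8^{R-r}\ge128\,t. \tag{14}$$

We first show that some trial is large and balanced. Except with probability $2(R+1)e^{-\lambda}$, the conclusion of Lemma 3 holds at every level $r$. Given such a sample, a trial is balanced with probability at least

$$\prod_{r=1}^{R+1}m_r^{-12\lambda}\ge\exp\big(-6\lambda q(R+1)(R+4)\log4\big)\ge e^{-11t}.$$

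Here we used $m_r\le4^{q(r+1)}$ and $R\ge18$.

The sets in a trial have total size at most $n/6$. By Hoeffding's inequality for sampling without replacement [17], the probability that more than half of $I_r$ lies in the other sets is at most $e^{-2b_r/9}$. A trial is thus large and balanced with probability at least $e^{-11t}/2$. The probability that no trial has both properties is at most $\exp(-e^t/2)\le e^{-t}$.

Next we control the test averages. Fix the index sets of a large trial, and consider a comparison of $w$ with $w'$ on $O_r$. Condition on the observations outside $O_r$. This fixes $\sigma_w$ and $\sigma_{w'}$, while the observations in $O_r$ remain independent with distribution $\mu$. Put $p=\mu\{\sigma_w\ne\sigma_{w'}\}$. By the binomial Chernoff bounds and (14), the following hold except with probability $e^{-|O_r|\gamma_r/6}\le e^{-21t}$.

a) If $p\le\gamma_r/2$, the comparison passes.

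b) If $p>2\gamma_r$, the comparison does not pass.

For $r\le R$, the same conditioning fixes $\Delta_r=h_{w_r}-h_{w_{r-1}}$. Put

$$\delta_r=\gamma_r8^{(r-R)/2}=2^{14-R}2^{(r-R)/2}\le\gamma_r.$$

c) If $\int\Delta_r^2\,d\mu\le2\gamma_r$, the average of $\Delta_r(X_j)$ over $j\in O_r$ is within $\delta_r$ of $\int\Delta_r\,d\mu$.

Since $|\Delta_r|\le1$, Bernstein's inequality and (14) bound the probability that c) fails by

$$2\exp\Big(-\frac{|O_r|\delta_r^2}{4\gamma_r+4\delta_r/3}\Big)\le2e^{-170t}.$$

Hence a)–c) hold throughout all large trials, except with probability at most $2e^{12t}(3R+1)e^{-21t}\le e^{-t}$. All the exceptional events together have probability at most $(2R+4)e^{-\lambda}\le ne^{-\lambda}$. Assume that none occurs.

Take a large balanced trial. Let $N_r$ be the set on which (13) fails for $(I_r,J_r)$, so that $\mu(N_r)\le2^{8-r}$. Outside $N_r\cup N_{r+1}$, adding $\pm\xi_r\pm\xi_{r+1}$ to $\mathbf 1$ changes each $F^i$ by at most $\frac45|F^i|$. This preserves its sign, also when $F^i=0$. Every comparison on $O_r$ therefore has $p\le2^{10-r}\le\gamma_r/2$. By a), the trial is accepted.

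Finally, consider the first accepted trial, whether or not it is balanced. By b), each of its comparisons on $O_r$ has $p\le2\gamma_r$. So c) applies for $2\le r\le R$. It also applies for $r=1$, since $\gamma_1>1$. The integrals of the $\Delta_r$ telescope, and

$$\Big|\hat A-\int h_{w_R}\,d\mu\Big|\le\sum_{r=1}^R\delta_r\le4\cdot2^{14-R}.$$

Now $u+v=2\cdot\mathbf 1$, so $F=(F_u+F_v)/2$. Wherever $\sigma_u$ and $\sigma_v$ both equal $\sigma_{w_R}$, so does $\sigma_{\mathbf 1}$. The last two comparisons thus give

$$\Big|A-\int h_{w_R}\,d\mu\Big|\le2\gamma_R+2\gamma_{R+1}=3\cdot2^{14-R}.$$

Adding the two bounds proves the lemma. ∎

### Proof of Theorem 1

The number $\lambda$ in (7) is at least $\beta n\epsilon^3/(Mq^3\log^2(2/\epsilon))$ for a universal $\beta>0$. It suffices to prove the bound $8n\,s(\mathcal P,n^2)e^{-\lambda}$. This is trivial for $\lambda<1$, so assume $\lambda\ge1$.

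First consider one rule $g$ and a finitely supported distribution. Put

$$\pi_c=P\{\theta=c\},\qquad A_c=P\{g(X,D_n)=c\mid\theta=c,D_n\},$$

with $A_c=0$ if $\pi_c=0$. Then $1-L_n(g)=\sum_c\pi_cA_c$.

Given $D_n^c$, the functions in (1) are fixed, and the observations of class $c$ are independent draws from their class distribution. By Lemma 4,

$$|\hat A_c-A_c|\le2^{17-R_c} \tag{15}$$

except with conditional probability $n_ce^{-\lambda}$. When $R_c\le17$, (15) is trivial. So (15) holds for all classes with $n_c\ge1$, except with probability $ne^{-\lambda}$.

The definition of $R_c$ gives

$$2^{-R_c}\le2^{-R_0}\big(1+2(n/(Mn_c))^{1/3}\big).$$

Since $\sum_c(n_c/n)^{2/3}\le M^{1/3}$, (15) implies

$$\sum_c\frac{n_c}n|\hat A_c-A_c|\le3\cdot2^{17-R_0}.$$

Because $0\le A_c\le1$, the quantity $|\sum_c(\pi_c-n_c/n)A_c|$ is at most the largest sum of $\pi_c-n_c/n$ over a set of classes. By Hoeffding's inequality, it exceeds $2^{-R_0}$ with probability at most

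$$2^M\exp(-2n4^{-R_0})\le2^Me^{-2M\lambda}\le e^{-\lambda}.$$

As $(3\cdot2^{17}+1)2^{-R_0}<\epsilon/2$, we have

$$P\{|\hat L_n(g)-L_n(g)|\ge\epsilon/2\}\le(n+1)e^{-\lambda}. \tag{16}$$

To pass to an arbitrary distribution and to $\mathcal P$, we use an auxiliary sample of size $n^2$, a device of Devroye [18]. Let $T$ consist of $N=n^2$ independent copies of $(X,\theta)$. Form $D_n$ by drawing $n$ indices of $T$ uniformly with replacement. Let $L^T(g)$ be the fraction of $T$ misclassified by $g(\cdot,D_n)$.

Given $T$, (16) applies to its empirical distribution. Rules identified on $T$ have the same $\hat L_n$ and the same $L^T$. Thus

$$P\{|\hat L_n(g^*)-L^T(g^*)|\ge\epsilon/2\}\le(n+1)\,s(\mathcal P,n^2)\,e^{-\lambda}. \tag{17}$$

The drawn indices are distinct with probability at least $1/2$. Given any distinct indices, $D_n$ has the distribution of the original sample. The other $N-n$ points of $T$ are then independent draws, independent also of $D_n$ and the random numbers.

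Condition further on $D_n$ and the random numbers. The mean of $L^T(g^*)$ is within $1/n$ of $L_n(g^*)$, and its variance is at most $1/(4n^2)$. By Chebyshev's inequality, $|L^T(g^*)-L_n(g^*)|\le2/n$ with conditional probability at least $1/2$. Also $2/n\le\epsilon/2$, because $n\ge8^{R_0}$. The left side of (17) is therefore at least one quarter of the left side of (3). Since $4(n+1)\le8n$, the theorem follows. ∎

It remains to verify that the examples in Section II have order one. For a kernel rule, take $K=K_c$, and let $a(x)$ be $f_c(x)$ minus the largest score of another class. These scores, and the outcome in case of a tie, are determined by $x$ and $D_n^c$.

For the $k$-nearest neighbor rule, $1\le k\le n$, order the sample by dissimilarity from $x$ and then by label. Remaining ties do not affect the votes. Fix $x$ and $D_n^c$, and list the points outside class $c$ in this order as $V_1,V_2,\dots$. If $i$ of the $k$ neighbors have class $c$, the others are $V_1,\dots,V_{k-i}$, where $\max(0,k-n+n_c)\le i\le k$.

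Raising $i$ adds votes for $c$ and removes votes from other classes. If $c$ wins for all or none of these values of $i$, take $a=K=0$ at $x$. Otherwise $c$ wins exactly when $i\ge i_0$, for some $i_0$ above the lower end of the range. This happens exactly when at least $i_0$ points of class $c$ precede $V_{k-i_0+1}$. So (1) holds with $a(x)=-i_0$ and with $K(x,x')$ the indicator that $(x',c)$ precedes that point.

### Proof of Theorem 2

By the union bound it suffices to treat one rule. Say that $c$ *beats* $c'$ at $x$ if its score (2) is larger, or if the scores are equal and $c<c'$. Put $M'=\lceil4/\epsilon\rceil$. For a coloring $\chi$ of the classes with $M'$ colors, define

$$A(\chi)=P\{\theta\text{ beats, at }X,\text{ every class of another color}\mid D_n\}.$$

Clearly $A(\chi)\ge1-L_n(g)$. A misclassified pair can contribute to $A(\chi)$ only if its class has the same color as the winning class. If the classes are colored independently and uniformly, the excess $A(\chi)-(1-L_n(g))$ thus has mean at most $1/M'$. It is then at most $\epsilon/2$ with probability at least $1/2$. For $n$ independent colorings it follows that

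$$0\le\min_{l\le n}A(\chi_l)-(1-L_n(g))\le\epsilon/2 \tag{18}$$

except with probability $2^{-n}$.

Fix $\chi$. Regard $(X,\theta)$ as the observation and $\chi(\theta)$ as its label. At an observation $(x,c)$ of color $i$, the event defining $A(\chi)$ is decided by the sign of

$$a(x,c)+\sum_{j:\,\chi(\theta_j)=i}I_{\{\theta_j=c\}}K_c(x,X_j),$$

where $a(x,c)$ is $f_c(x)$ minus the largest score of a class of another color. If there is no such class, the event always holds. Both $a$ and the treatment of ties depend on the sample only through the points of other colors.

These events have the form (1), with $q=1$ and $M'$ labels. The proof of Theorem 1 does not use the fact that the events for different labels form a partition. It therefore gives an estimate $\hat A(\chi)$ with

$$P\{|\hat A(\chi)-A(\chi)|\ge\epsilon/2\}\le8n\exp\Big(-\frac{\beta n\epsilon^3}{8M'\log^2(4/\epsilon)}\Big).$$

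Set $\tilde L_n(g)=1-\min_{l\le n}\hat A(\chi_l)$. A union bound over the colorings, together with (18) and $M'\le5/\epsilon$, gives (4). ∎

### Proof of Theorem 3

Let $X$ be uniform on $[0,2)$, with $\theta=c$ on $[c-1,c)$. There is one rule for each pair of nonnegative integers $(z_1,z_2)$ with sum $n$. At $x\in[c-1,c)$, it gives class $c$ the score

$$z_c-\tfrac12-\sum_{j:\,\theta_j=c}I_{\{X_j\ne x\}}$$

and gives the other class the score $0$. It is correct at $x$ exactly when fewer than $z_c$ training points of class $c$ differ from $x$.

Almost surely the sample points are distinct. This count is then $n_c$ at almost every new point. It is $n_c-1$ at a sample point, whether or not that point is deleted, and it can only decrease if other points are deleted.

The rule with $(z_1,z_2)=(n_1,n_2)$ therefore has $L_n=1$, and all its subsample estimates vanish. Every other rule has $z_c>n_c$ for one class and $z_c<n_c$ for the other. It is always correct on the first class. It is wrong on the second at new points and at sample points, deleted or not. Thus $L_n=1/2$. The second class is present in the sample, so the resubstitution and deleted estimates of this rule are positive. ∎
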